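# Socially Optimal Energy Usage with Price-Anticipating Users: The Cost of Seeing Only the Total Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive pricing steers $N$ electricity users to the social optimum over $T$ periods by broadcasting prices and observing the total load, provided that no user tries to move the price. We determine what it costs to drop this proviso. For risk-neutral users with convex costs and bounded loads, and a smooth convex system cost, we give a scheme in which price taking is an ex post equilibrium up to any prescribed tolerance. The operator still sees only totals, and each meter corrects its own bill by reweighting noisy replays of the negotiation. Let $m$ measure the market power of one user. With $R$ rounds, where $R$ exceeds a fixed polynomial in the problem parameters, bills differ from marginal-cost bills by $O(m\min\{N^2,\,1+T/\log R\})$ in root mean square. For even $T$, we prove a matching lower bound for isotropic quadratic costs and for sufficiently smoothed peak pricing. It applies to every scheme that comes close enough to the social optimum, even one that only cuts the gain from manipulation to a small constant fraction of $m$. For positive definite quadratic costs, $\tilde O(T)$ rounds suffice for a billing error of $\tilde O(mT)$.

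## I. Introduction

We consider an operator that coordinates electricity users through a negotiation. It broadcasts a price vector, observes the total load that the users announce, and adjusts the price. Li, Motoki and Zhang [1], building on [2], gave conditions under which this process reaches the social optimum. The operator never sees an individual load, and a device only has to respond to a price.

The guarantee assumes that users are price takers, as does its extension to networks [3]. A user who understands the update can understate its demand to lower the price, and [1] leaves such price-anticipating behavior as an open direction. The classical remedy is a Vickrey–Clarke–Groves (VCG) bill [4]. Its distributed implementations solve the problem $N+1$ times, once with everybody and once without each user [5]–[9]. This multiplies the communication by $N$, and comparing totals with and without a user exposes that user's demand.

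In this paper, we ask whether an operator that sees only the total load can remove the incentive to manipulate while keeping bills close to price times consumption. We call the difference between the two the *uplift*. Let $m$ be the most that one user's load can change its own bill through the marginal system cost, and put

$$\Lambda=\min\{N^2,\ 1+T/\log R\}.$$

For risk-neutral convex users with bounded loads and a smooth convex system cost, we prove the following.

1. With vanishing uplift, the gain from manipulation can be held to about $m/2$ (Lemma 1).
2. With uplift $O(m\Lambda)$, the gain and the welfare loss can both be made smaller than any $\delta$, once $R$ exceeds a fixed polynomial in $N$, $T$ and $m/\delta$ (Theorem 3).
3. For positive definite quadratic costs, two negotiations and a few extra prices, $O(T\log(Nm/\delta))$ rounds in all, achieve the same with uplift $\tilde O(mT)$ (Theorem 4).
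4. For isotropic quadratic costs and sufficiently smoothed peak pricing, with $T$ even and $R\ge T$, uplift $\Omega(m\Lambda)$ is necessary. This holds for every scheme with welfare loss at most $cm/\sqrt\Lambda$ and manipulation gain at most $cm$, where $c$ is a small absolute constant (Theorem 5).

For these costs, reducing the manipulation gain by a large constant factor therefore requires the same order of uplift as making it arbitrarily small.

The closest earlier mechanism is that of Ausubel [5], who obtains Groves payments by integrating the other bidders' demand along a price path. With one path from a fixed initial price, this idea gives the bound $O(mN^2)$ in our model. To obtain VCG payments he runs $N$ parallel auctions. Single-call mechanisms [10], [11] compute payments by reweighting, but they perturb or drop individual bids. Hsu et al. [12] add noise to aggregate demand and deduce approximate truthfulness from differential privacy. There the noise affects the allocation, whereas ours affects only the bills. The impossibility result of Gul and Stacchetti [13] concerns exact VCG payments and ascending prices. Our lower bound allows arbitrary randomized price paths and arbitrary bills.

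The upper bounds rest on one observation: after a change of measure, a single noisy negotiation serves as the negotiation without user $i$, for every $i$ at once. The lower bound alternates a quantitative form of the uniqueness of Groves payments [14] with changes in demand that the operator is unlikely to see. Section II describes the model and the scheme, Section III gives the results, Section IV applies them to two examples, and Section V concludes.

## II. Problem Formulation and Pricing Updates

Throughout, $N,T\ge2$, $|\cdot|$ is the Euclidean norm, and $C$ denotes absolute constants.

### A. Global Optimization Problem

User $i$ has a convex, lower semicontinuous cost $f_i$ whose domain is a nonempty subset of $[0,1]^T$. We assume no smoothness or strict convexity. The operator wants to attain

$$W=\min_x S(x),\qquad S(x)=\sum_i f_i(x_i)+g\Big(\sum_i x_i\Big).$$

The system cost $g$ is convex and twice continuously differentiable on $\mathbb R^T$, and

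$$m=\sup_z\ \max_{\|v\|_\infty\le1}v^\top\nabla^2g(z)v$$

is positive and finite. By Cauchy–Schwarz, $\|\nabla g(z)-\nabla g(z')\|_1\le m\|z-z'\|_\infty$. Averaging over sign vectors $v$ gives $\operatorname{tr}\nabla^2g\le m$.

The cost $g(z)=\frac\kappa2|z|^2$ has $m=\kappa T$. The smoothed peak used in [1], $\mathrm{LSE}_\alpha(z)=\alpha^{-1}\log\sum_te^{\alpha z_t}$, has $m=\alpha$.

### B. Users' Problems and Incentives

Let $\phi_i(p)=\min_x\{f_i(x)+p\cdot x\}$. This function is concave and 1-Lipschitz in $\|\cdot\|_1$, and the minimizers are its supergradients. A *price taker* answers each price with a minimizer, using a fixed measurable tie-breaking rule. A *population* specifies the costs and these rules.

With $g^*$ the conjugate of $g$, define

$$D=\sum_i\phi_i-g^*,\qquad D_{-i}=D-\phi_i,\qquad W_{-i}=\max D_{-i}.$$

By Fenchel duality, $W=D(p^*)$, where $p^*$ is the marginal system cost at a social optimum. Since $g^*$ is $1/m$-strongly convex in $\|\cdot\|_1$,

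$$D(p)\le W-\frac{\|p-p^*\|_1^2}{2m}.\tag{1}$$

The VCG bill is $p^*\cdot x_i+D_{-i}(p^*)-W_{-i}$. By (1), it lies within $m/2$ of the marginal-cost bill $p^*\cdot x_i$.

**Definition 1.** In each of at most $R$ rounds, an *$R$-round scheme* broadcasts one price vector, and each user announces a load in $[0,1]^T$. Each price is a measurable function of a random seed and the earlier total announcements. At the end, user $i$ receives a schedule $\hat x_i\in[0,1]^T$ and a bill $b_i$.

- The scheme is *$\varepsilon$-efficient* if $\mathbb E S(\hat x)\le W+\varepsilon$ for every population of price takers.
- It is *$\delta$-truthful* if, in every population, a user facing price takers cannot lower $\mathbb E[f_i(\hat x_i)+b_i]$ by more than $\delta$ by departing from price taking. The departure may be randomized and history dependent.
- Its *uplift* $\Delta$ is the supremum of $\big(\mathbb E(b_i-p^*\cdot\hat x_i)^2\big)^{1/2}$ over users and populations of price takers.

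In the lower bound, schedules and bills may depend on the seed and on all individual announcements. In our schemes, each meter uses only public data and its own user's announcements.

### C. Price Update and Billing

A *price rule* of length $K$ chooses $p_k$ from observations $y_1,\dots,y_{k-1}$. After $y_K$, it outputs weights $\omega_k\ge0$ with sum one. It is *$\delta$-accurate* if every sequence of observations in $[0,N]^T$ satisfies

$$\sum_k\omega_k\big(p_k\cdot y_k-g^*(p_k)\big)\ \ge\ g\Big(\sum_k\omega_ky_k\Big)-\delta.\tag{2}$$

Below, $x_{i,k}$ is the announcement of user $i$ in round $k$ of the current run, $z_k=\sum_ix_{i,k}$, and $\Sigma$ is an invertible matrix. Totals and noise are published after each round.

**Algorithm 1: Adaptive pricing with replays.**

1. *Negotiate.* Run a $\delta$-accurate rule with $y_k=z_k$. Set
$$\hat p=\sum_k\omega_kp_k,\qquad \hat x_i=\sum_k\omega_kx_{i,k},\qquad b_i^0=\sum_k\omega_k\,p_k\cdot x_{i,k}.$$
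2. *Replay.* Run a price rule from scratch with $y_k=z_k+\Sigma\xi_k$, where $\xi_k\sim\mathcal N(0,I)$ is drawn after the announcements. Let $q$ be its weighted average price. With $a_k=\Sigma^{-1}x_{i,k}$, meter $i$ computes
$$L_i=\exp\Big(-\sum_ka_k\cdot\xi_k-\tfrac12\sum_k|a_k|^2\Big).$$
3. *Probe.* Broadcast a uniformly random point of the segment from $q$ to $\hat p$. From the total $z$ and its own announcement $x_i$, meter $i$ computes
$$G_i=(\hat p-q)\cdot(z-x_i)-g^*(\hat p)+g^*(q).$$
4. *Bill.* Perform steps 2 and 3 a total of $M$ times. Charge $b_i^0$ plus the average of the $M$ values of $L_iG_i$.

The probe estimates a line integral by sampling, as in [15]. If the other users take prices, its conditional mean given the replay is $D_{-i}(\hat p)-D_{-i}(q)$.

## III. Theoretical Results

### A. Incentives

**Lemma 1.** *Let $\delta\le m$, and put $V_i=f_i(\hat x_i)+b_i^0+D_{-i}(\hat p)$.*

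*(a) If the other users take prices, then $V_i\ge W-\delta$ whatever user $i$ does. If user $i$ also takes prices, then $V_i\le W$.*

*(b) If all users take prices, then $S(\hat x)\le W+\delta$, $\ |b_i^0-p^*\cdot\hat x_i|\le\sqrt{2m\delta}$, and*

$$0\le W_{-i}-D_{-i}(\hat p)\le m/2+\delta+\sqrt{2m\delta}\le3m.$$

*Proof.* Concavity of $D_{-i}$, convexity of the $f_j$ and (2) give

$$V_i\ge f_i(\hat x_i)+\sum_k\omega_k\Big(\sum_{j\ne i}f_j(x_{j,k})+p_k\cdot z_k-g^*(p_k)\Big)\ge S(\hat x)-\delta\ge W-\delta.$$

For a price taker, $V_i\le\sum_k\omega_k\phi_i(p_k)+D_{-i}(\hat p)\le D(\hat p)\le W$.

If all users take prices, convexity and (2) give $W\le S(\hat x)\le\sum_k\omega_kD(p_k)+\delta$. Hence $S(\hat x)\le W+\delta$ and $D(\hat p)\ge W-\delta$. By (1) and Jensen's inequality, $\sum_k\omega_k\|p_k-p^*\|_1\le\sqrt{2m\delta}$, which proves the bound on $b_i^0$. Finally, for any $p$, with $d=\|p-p^*\|_1$,

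$$D_{-i}(p)-D_{-i}(\hat p)\le\delta-\frac{d^2}{2m}+d+\sqrt{2m\delta}\le\delta+\frac m2+\sqrt{2m\delta}.\qquad∎$$

Thus step 1 alone, with bill $b_i^0$, has uplift at most $\sqrt{2m\delta}$ and is $(m/2+2\delta+\sqrt{2m\delta})$-truthful. The replays reduce this gain to $\delta$.

**Lemma 2.** *Suppose $K|\Sigma^{-1}x|^2\le\gamma$ on $[0,1]^T$ and the users other than $i$ take prices. Let $q_{-i}$ be the output of a replay from which user $i$ is absent. For every strategy of user $i$, conditionally on the history before a replay:*

*(a) $\mathbb EL_i=1$, and $\mathbb EL_i^n\le e^{n(n-1)\gamma/2}$ for $n\ge1$.*

*(b) Under the measure with density $L_i$, the output $q$ has the law of $q_{-i}$.*

*Consequently, provided $L_iG_i$ is integrable,*

$$\mathbb E[L_iG_i]=D_{-i}(\hat p)-h_i,\qquad h_i:=\mathbb ED_{-i}(q_{-i}),\tag{3}$$

*and Algorithm 1 is $\delta$-truthful.*

*Proof.* Each $a_k$ is fixed before $\xi_k$ is drawn. Hence $\exp(-n\sum a_k\cdot\xi_k-\frac{n^2}2\sum|a_k|^2)$ has mean one, and (a) follows from $\sum|a_k|^2\le\gamma$.

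Under the new measure, $\xi_k$ has conditional law $\mathcal N(-a_k,I)$. The vectors $\xi_k+a_k$ are therefore independent standard Gaussians. Since

$$y_k=\sum_{j\ne i}x_{j,k}+\Sigma(\xi_k+a_k),$$

the observations are distributed as in a replay without user $i$. This proves (b) and (3).

The user's expected cost is thus $\mathbb EV_i-h_i$, and $h_i$ does not depend on its strategy. Lemma 1(a) completes the proof. ∎

### B. Upper Bounds on the Uplift

**Theorem 3.** *In the model of Section II, let $0<\delta\le m$, $K=\lceil\max\{T^2,\,2N^2m/\delta\}\rceil$ and $R\ge K^{16}$. There is a $\delta$-efficient, $\delta$-truthful $R$-round scheme with*

$$\Delta\le Cm\Lambda.$$

*If $g=\mathrm{LSE}_\alpha$ with $\alpha\ge\Lambda^{-1/2}$, and $\delta\le1$, there is also one with $\Delta\le C\sqrt\Lambda\log T$.*

Less noise brings $h_i$ closer to $W_{-i}$ but makes $L_i$ more variable. Averaging over the replays permits $\gamma$ of order $\log R$. The resulting error $mT/\gamma$ has the form familiar from private optimization [16].

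*Proof.* We use the rule

$$p_k=\nabla g(\bar y_{k-1}),\qquad \bar y_k=(1-\beta_k)\bar y_{k-1}+\beta_ky_k,\qquad\beta_k=\frac2{k+1},$$

with $\bar y_0=0$ and $\omega_k=k/A_K$, where $A_k=k(k+1)/2$. This is a conditional gradient method [17]. For quadratic $g$ it is the update of [1].

*Accuracy.* Put $r_k=g(\bar y_k)-g(\bar y_{k-1})-p_k\cdot(\bar y_k-\bar y_{k-1})$. Then

$$g(\bar y_k)=(1-\beta_k)g(\bar y_{k-1})+\beta_k\big(p_k\cdot y_k-g^*(p_k)\big)+r_k.$$

Multiplying by $A_k$ and summing gives

$$g(\bar y_K)=\sum_k\omega_k\big(p_k\cdot y_k-g^*(p_k)\big)+r,\qquad r=\frac1{A_K}\sum_kA_kr_k.\tag{4}$$

Here $\bar y_K=\sum\omega_ky_k$. For observations in $[0,N]^T$ we have $r_k\le m\beta_k^2N^2/2$. Since $A_k\beta_k^2\le2$, it follows that $r\le2mN^2/K\le\delta$. The rule is $\delta$-accurate.

*Mean of the correction.* Take $\gamma=\frac18\log R\ge1$ and $\Sigma=\sigma I$, with $\sigma^2=KT/\gamma$. Consider a replay without user $i$, and let $\bar x_j=\sum_k\omega_kx_{j,k}$. Concavity, $\mathbb E[p_k\cdot\xi_k]=0$ and (4) give

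$$h_i\ge\mathbb E\Big[\sum_{j\ne i}f_j(\bar x_j)+g(\bar y_K)-r\Big].$$

Let $p^\circ$ maximize $D_{-i}$. We have $g(\bar y_K)\ge p^\circ\cdot\bar y_K-g^*(p^\circ)$ and $\mathbb E\bar y_K=\mathbb E\sum_{j\ne i}\bar x_j$. Therefore $h_i\ge W_{-i}-\mathbb Er$.

The heat equation and $\operatorname{tr}\nabla^2g\le m$ give $\mathbb Eg(z+s\xi)\le g(z)+ms^2/2$ for a standard Gaussian $\xi$. Hence

$$\mathbb Er_k\le\tfrac m2\beta_k^2\big(\mathbb E\|z_k-\bar y_{k-1}\|_\infty^2+\sigma^2\big).$$

The noise in $\bar y_{k-1}$ is an average with weights at most $2/k$, so the expectation on the right is at most $2N^2+4\sigma^2T/k$. Since $K\ge T^2$, we have $T(1+\log K)/K\le2$. Thus

$$0\le W_{-i}-h_i\le\frac{2m}K(2N^2+9\sigma^2)\le2m+\frac{18mT}\gamma.\tag{5}$$

*Variance of the correction.* Let $Z=N+\sigma\max_k|\xi_k|$. Both $\hat p$ and $q$ are averages of gradients $\nabla g(z)$ with $\|z\|_\infty\le Z$. They therefore lie within $mZ$ of $\nabla g(0)$ in $\|\cdot\|_1$. Moreover, $g^*\ge-g(0)$, and

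$$g^*(\nabla g(z))+g(0)=g(0)-g(z)+z\cdot\nabla g(z)\le mZ^2/2.$$

By convexity of $g^*$, it follows that $|G_i|\le3mZ^2$ under every strategy. The $L^8$ norm of $Z$ is at most $CKT\le CK^{3/2}$. Lemma 2(a) now gives

$$\mathbb E(L_iG_i)^2\le(\mathbb EL_i^4)^{1/2}(\mathbb EG_i^4)^{1/2}\le Cm^2e^{3\gamma}K^6\le Cm^2R^{3/4}.$$

Take $M=\lceil R^{3/4}\rceil$, so that the scheme uses $K+M(K+1)\le R$ rounds. Under price taking the replays are independent, and the correction has variance at most $Cm^2$. Lemma 1(b), (3) and (5) give $\Delta\le Cm(1+T/\log R)$.

*The bound $CmN^2$.* Omit the replay, set $q=\nabla g(0)$ and $L_i=1$, and use one probe. Then (3) holds with $h_i=D_{-i}(q)$, and $|G_i|\le3mN^2$.

*Peak pricing.* All prices now lie in the probability simplex. Hence $|b_i^0-p^*\cdot\hat x_i|\le2$, $\ W_{-i}-D_{-i}(\hat p)\le\delta+2$, and $|G_i|\le2N+\sqrt\Lambda\log T$. If $\Lambda=N^2$, the scheme without a replay suffices.

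Otherwise, run the replays with $\mathrm{LSE}_{\alpha'}$, where $\alpha'=\Lambda^{-1/2}$. The two dual functions differ by at most $\sqrt\Lambda\log T$ on the simplex. Applying (5) to $\mathrm{LSE}_{\alpha'}$ gives $W_{-i}-h_i\le C\sqrt\Lambda\log T$. The variance of the correction is at most $Ce^\gamma K^2/M\le C$. ∎

The polynomial $K^{16}$ is crude. For the quadratic costs treated in [1], a number of rounds that is logarithmic in $N$ suffices.

**Theorem 4.** *Let $g(z)=\frac12z^\top Bz$ with $B$ positive definite. Let $0<\delta\le m$ and $K=\lceil3T\log(N^2m/\delta)\rceil$. There is a $\delta$-efficient, $\delta$-truthful scheme with one replay, at most $4K$ rounds, and $\Delta\le CmK\log K$.*

The proof, in Appendix A, replaces averaging by cutting planes.

### C. Lower Bound on the Uplift

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $T$ be even and $R\ge T$. Suppose that either*

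1. *$g(z)=\frac\kappa2|z|^2$ and $\mu=m$, or*
2. *$g=\mathrm{LSE}_\alpha$ and $\mu=\min\{\alpha,\Lambda^{-1/2}\}$.*

*Then every $R$-round scheme that is $c\mu$-truthful and $(c\mu/\sqrt\Lambda)$-efficient has $\Delta\ge c\mu\Lambda$.*

For $\delta\le c\mu/\sqrt\Lambda$ and $R$ as in Theorem 3, the least uplift of a $\delta$-efficient, $\delta$-truthful scheme is therefore $\Theta(m\Lambda)$ in case 1, and also in case 2 when $\alpha\le\Lambda^{-1/2}$. For larger $\alpha$, it is of order $\sqrt\Lambda$ up to a factor $\log T$.

The proof is in Appendix B. Efficiency and truthfulness force the cost of user 1 to be close to $W$ plus a term that depends only on the other users. We raise the others' dual function by order $\mu\Lambda$ near the equilibrium price while leaving this term almost unchanged.

The increase is made in thin layers, and each layer is split in two by a random hyperplane. A suitable cost for user 1 moves the apparent center of the market to one side. The half-layer on the other side can then be added without the operator noticing. A second cost moves the center across and hides the remaining half.

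## IV. Examples

### A. Quadratic Cost in a Large System

Let $g(z)=|z|^2/(2N)$. Equilibrium prices lie in $[0,1]^T$, marginal-cost bills range up to $T$, and $m=T/N$. With $\delta=m/N$, Theorem 4 uses $O(T\log N)$ rounds and has uplift $\tilde O(T^2/N)$. For fixed $T$, the uplift vanishes as the system grows.

Bills as accurate as VCG bills are much more expensive. If $N>c^{-1/2}$, a scheme that satisfies the hypotheses of Theorem 5 and has $\Delta\le m$ needs $R\ge e^{cT}$.

### B. Peak Pricing

Under $\mathrm{LSE}_\alpha$, the entries of $p^*$ sum to one, so no marginal-cost bill exceeds one. For $\alpha\ge\Lambda^{-1/2}$, Theorem 5 forces uplift at least $c\sqrt\Lambda$. As $N$ and $T/\log R$ grow, this becomes an unbounded multiple of the largest such bill. Keeping the uplift bounded then requires $\alpha=O(1/\Lambda)$, and Theorem 3 shows that this suffices in its range of $R$. The smoothing that [1] introduced for differentiability is thus also needed for incentives.

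## V. Conclusion

An operator that sees only the total load can make price taking an approximate ex post equilibrium for convex users, at any prescribed accuracy. For isotropic quadratic costs and sufficiently smoothed peak pricing, we determined the necessary uplift up to a constant factor, given enough rounds and a small enough tolerance.

The guarantees concern unilateral deviations by risk-neutral users. They do not exclude collusion or other equilibria, and a user is indifferent among its announcements during a replay. The lower bound uses users whose best responses can have ties. Its constants are too small to be informative at $T=24$, so the best uplift for practical horizons remains open.

## Appendix A: Proof of Theorem 4

*The rule.* Let $P=B[0,N]^T$ and $e_k=y_k-B^{-1}p_k$. Let $p_k$ be the centroid of

$$\{p\in P:\ e_j\cdot(p-p_j)\ge0\text{ for all }j<k\}.$$

Following [18], choose the weights to minimize $\mathcal E=\max_{p\in P}\sum_k\omega_ke_k\cdot(p-p_k)$. By the minimax theorem, $\mathcal E=\max_{p\in P}\min_ke_k\cdot(p-p_k)$.

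Put $V=\max_k\max_{p,p'\in P}e_k\cdot(p-p')$. If $\mathcal E>0$ is attained at $\bar p$, then the set $\bar p+(\mathcal E/V)(P-\bar p)$ survives every cut. By Grünbaum's theorem [19], a half-space bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Hence

$$\mathcal E\le V(1-1/e)^{K/T}\le\frac{V\delta}{mN^2}.\tag{6}$$

For observations in $[0,N]^T$, we have $V\le mN^2$, so $\mathcal E\le\delta$. The concave function $p\cdot y_k-g^*(p)$ has gradient $e_k$ at $p_k$. Averaging its tangent inequality at $p=B\sum\omega_ky_k\in P$ gives (2).

*The replay.* Take $M=1$ and $\Sigma=\sqrt{Km}\,B^{-1/2}$, so that $\gamma=1$. Consider a replay without user $i$. There $V\le mN^2+mN\sqrt K\max_k|\xi_k|$. The $L^4$ norm of $\max_k|\xi_k|$ is at most $C\sqrt{T+\log K}\le C\sqrt K$. The right side of (6) therefore has $L^4$ norm at most $CmK$.

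Only one direction of the noise matters in each cut, a feature also used in [20]. Let $p^\circ\in P$ maximize $D_{-i}$, and let $d_k=|B^{-1/2}(p^\circ-p_k)|$. Write $\xi_k\cdot B^{-1/2}(p^\circ-p_k)=\zeta_kd_k$, with $\zeta_k$ standard normal. Strong concavity gives

$$W_{-i}-D_{-i}(p_k)\le e_k\cdot(p^\circ-p_k)-\sqrt{Km}\,\zeta_kd_k-\tfrac12d_k^2\le e_k\cdot(p^\circ-p_k)+\tfrac12Km\zeta_k^2.$$

Thus $\Gamma:=W_{-i}-D_{-i}(q)$ satisfies $0\le\Gamma\le\mathcal E+\frac12Km\max_k\zeta_k^2$. In the replay without user $i$, its $L^4$ norm is at most $CmK\log K$.

*The probes.* Let $\psi(s)=D_{-i}(q+s(\hat p-q))$. A probe at the corresponding price $p$ gives meter $i$ the supergradient

$$\psi'(s)=(\hat p-q)\cdot(z-x_i-B^{-1}p),\qquad|\psi'(s)|\le mN^2.$$

Cut $[0,1]$ at $2^{-j}$ and $1-2^{-j}$ for $1\le j\le n=\lceil2\log_2N\rceil$. Probe a uniform point $s_I$ of each of the $2n$ intervals $I$, and set $G_i=\sum_I|I|\psi'(s_I)$. This estimator is bounded and has conditional mean $\psi(1)-\psi(0)$, so Lemma 2 applies. The scheme uses $2K+2n\le4K$ rounds.

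The two end intervals contribute at most $2m$ to $|G_i|$. For any other $I$, monotonicity of $\psi'$ gives $|I|\,|\psi'(s_I)|\le2\int_{I'}|\psi'|$ for a neighboring interval $I'$. Each $I'$ is used at most twice. Since $\psi$ is concave and at most $W_{-i}$, Lemma 1(b) gives $\int_0^1|\psi'|\le\Gamma+3m$ under price taking. Hence $|G_i|\le4\Gamma+14m$.

By Cauchy–Schwarz and Lemma 2,

$$\mathbb E(L_iG_i)^2\le(\mathbb EL_i^3)^{1/2}\big(\mathbb E[L_i(4\Gamma+14m)^4]\big)^{1/2}\le C(mK\log K)^2.$$

Lemma 1(b) completes the proof. ∎

## Appendix B: Proof of Theorem 5

Assume $\Delta<\infty$. We choose a small absolute constant $c_1\le1/6$, and then a small $c\le1/16$. Put

$$\lambda=\max\{1,c_1\sqrt\Lambda\},\qquad\delta=c\mu,\qquad\varepsilon=c\mu/\lambda,\qquad w=\frac{\mu\lambda}{2T}.$$

Since $\lambda\le\sqrt\Lambda$, the scheme is $\delta$-truthful and $\varepsilon$-efficient.

### 1. An approximate invariant

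For a population of price takers, let $U=\mathbb E[f_1(\hat x_1)+b_1]$ and $H=U-W$. For any allocation with total $z$,

$$S(x)-W=\sum_i\big[f_i(x_i)+p^*\cdot x_i-\phi_i(p^*)\big]+\big[g(z)+g^*(p^*)-p^*\cdot z\big].$$

Every bracket is nonnegative, so at $\hat x$ the bracket of user 1 has mean at most $\varepsilon$. Therefore

$$|H+D_{-1}(p^*)|\le\Delta+\varepsilon.\tag{7}$$

**Lemma 6.** *Suppose two populations differ only in user 1, whose costs $f,f'$ are continuous and convex on $[0,1]^T$. Let $x,x'$ be its loads in social optima of the two populations. If $f'-f$ has oscillation at most $\mu\lambda$ and $(f'-f)(x)-(f'-f)(x')\le\mu$, then $|H-H'|\le7\sqrt c\,\mu$.*

*Proof.* Give user 1 the cost $f+\theta(f'-f)$ for $\theta\in[0,1]$, and let $d_\theta=\mathbb E(f'-f)(\hat x_1)$. Type $\theta'$ can imitate type $\theta$, and the allocation produced for $\theta$ is feasible for $\theta'$. Hence

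$$U_{\theta'}\le U_\theta+(\theta'-\theta)d_\theta+\delta,\qquad W_{\theta'}\le W_\theta+(\theta'-\theta)d_\theta+\varepsilon.\tag{8}$$

Using (8) in both directions gives, for $\theta<\theta'$,

$$|H_{\theta'}-H_\theta|\le(\theta'-\theta)(d_\theta-d_{\theta'})+\delta+\varepsilon.\tag{9}$$

Let $a=\sqrt c/\lambda$. Combining (8) with $W_a\le W_0+a(f'-f)(x)$ gives $d_a\le(f'-f)(x)+\varepsilon/a$. Symmetrically, $d_{1-a}\ge(f'-f)(x')-\varepsilon/a$.

Sum (9) over $[0,a]$, $[1-a,1]$, and $n=\lceil c^{-1/2}\rceil$ equal intervals between them. The middle terms telescope, so

$$|H-H'|\le2a\mu\lambda+\frac{\mu+2\varepsilon/a}n+(n+2)(\delta+\varepsilon)\le7\sqrt c\,\mu.\qquad∎$$

### 2. Building users

Let $Q=[-1,1]^T$ and $p(v)=\nabla g(\frac N2\mathbf 1)+wv$. For $y\in Q$, define

$$s(y)=\tfrac N2\mathbf 1+\tfrac\lambda2y\quad\text{in case 1},\qquad s(y)_t=\tfrac N2+\alpha^{-1}\log(1+Twy_t)\quad\text{in case 2}.$$

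In case 2, $Tw\le1/2$ and $2Tw/\alpha\le\lambda$. In both cases, therefore, $s$ is $\lambda$-Lipschitz in $\|\cdot\|_\infty$, and $\nabla g(s(y))=p(y)$ whenever $\mathbf 1\cdot y=0$. For such $y$, any best responses to $p(y)$ with total $s(y)$ form a social optimum, and $p^*=p(y)$.

Let $F$ be continuous and concave on $Q$, with a chosen supergradient in $[0,1]^T$ at each point. Define a user by

$$f_F(x)=\max_{v\in Q}\{wF(v)-p(v)\cdot x\},\qquad x\in[0,1]^T.$$

The function $f_F(x)+p(0)\cdot x$ has oscillation at most $wT=\mu\lambda/2$. If $x\in[0,1]^T$ is any supergradient of $F$ at $v\in Q$, then $f_F(x)=wF(v)-p(v)\cdot x$. Such an $x$ is a best response to $p(v)$, and the user's value at that price is $wF(v)$.

For an arbitrary price $p(\tilde v)$, let $v$ be the projection of $\tilde v$ onto $Q$. The user answers with the chosen supergradient at $v$, except that $x_t=0$ where $\tilde v_t>1$ and $x_t=1$ where $\tilde v_t<-1$. This vector is still a supergradient at $v$ relative to $Q$, and it minimizes $(\tilde v-v)\cdot x$ on the cube. It is therefore a best response.

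At a kink of an $\ell_1$ norm, we choose the supergradient with $\operatorname{sign}0=0$.

### 3. The case $c_1\sqrt\Lambda\le1$

Here $\lambda=1$. Build each of users $2,\dots,N$ from the function $\frac12\mathbf 1\cdot v-\frac1{8(N-1)}\|v\|_1$. Give user 1 the cost $-p(y)\cdot x$ on the cube, first with $y=0$ and then with $y=\frac14(1,-1,\dots,1,-1)$.

In both populations user 1 can complete the total to $s(y)$ with a load in $[1/8,7/8]^T$, so $p^*=p(y)$. Also $g^*(p(y))\ge g^*(p(0))+w\,s(0)\cdot y=g^*(p(0))$. The two values of $D_{-1}(p^*)$ therefore differ by at least $wT/32=\mu/64$.

Lemma 6 and (7) give $\mu/64\le2(\Delta+\varepsilon)+7\sqrt c\,\mu$. Since $\Lambda\le c_1^{-2}$, the theorem follows for small $c$.

From now on $\lambda=c_1\sqrt\Lambda>1$. In particular, $N\ge6\lambda$ and $T/\log R\ge\lambda^2/(2c_1^2)$.

### 4. A chain of populations

Let $\eta=1/(100\lambda)$. Call a vector *paired* if it has the form $(a_1,-a_1,a_2,-a_2,\dots)$. Take paired vectors $v_0\in[-\frac12,\frac12]^T$ and $u\in\{\pm\eta\}^T$, to be chosen in Step 5.

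Fix smooth cutoffs $\chi_1,\chi_2$. The first equals 1 on $[0,80^{-2}]$ and 0 on $[40^{-2},\infty)$. The second equals 1 on $(-\infty,-\frac12]$ and 0 on $[\frac12,\infty)$. Define a bump and a half-bump by

$$X(v)=T\chi_1(|v|^2/T),\qquad Y(v)=X(v)\,\chi_2(u\cdot v/|u|^2).$$

We have $\nabla X=2\chi_1'v$ and $\nabla^2X=2\chi_1'I+4\chi_1''vv^\top/T$. The vector $u/|u|^2$ has entries of size $1/(\eta T)$ and length $1/(\eta\sqrt T)$.

Measure points and gradients in $\|\cdot\|_\infty$, and Hessians in operator norm. The product rule gives an absolute constant $C_0$ such that, on $[-2,2]^T$:

- $\nabla X$ and $\nabla^2X$ are bounded by $C_0$ and are $C_0$-Lipschitz;
- $\nabla Y$ and $\nabla^2Y$ are bounded by $C_0/\eta^2$.

Let $J=\lceil\eta^{-2}\rceil$ and $\tau=\lambda/(4C_0J)$. For $0\le j\le J$, define on $Q$

$$\begin{aligned}
\Phi_{j,y}(v)&=s(y)\cdot v-\tfrac\lambda2|v-y|^2+j\tau X(v-y)-\tfrac18\|v-y\|_1,\\
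\Psi_j(v)&=\big(s(v_0)-\tfrac12\mathbf 1\big)\cdot v-\tfrac{\lambda-0.01}2|v-v_0|^2+j\tau X(v-v_0),\\
\tilde\Psi_j(v)&=\Psi_j(v)+\tau Y(v-v_0),\\
F_j^\pm&=\Phi_{j,\,v_0\pm u}-\Psi_j.
\end{aligned}$$

Write $(\Psi,F)$ for the population in which user 1 is built from $F$ and each other user from $\Psi/(N-1)$.

*These are valid users.* The Hessians of $\Psi_j$ and $\tilde\Psi_j$ are at most $(-\lambda+0.01+\lambda/2)I$, so both functions are concave. Their partial derivatives differ from $(N-1)/2$ by at most

$$\lambda/2+3\lambda/2+\lambda/4+\lambda/4\le(N-1)/2.$$

With $y=v_0\pm u$, the function $F_j^\pm+\frac18\|\cdot-y\|_1$ is smooth and has gradient

$$\tfrac12\mathbf 1+s(y)-s(v_0)+\lambda(y-v_0)-0.01(v-v_0)+j\tau\big[\nabla X(v-y)-\nabla X(v-v_0)\big].\tag{10}$$

Since $j\tau C_0\eta\le0.0025$, its Hessian is negative definite. Each entry of (10) is within $0.01+0.01+0.015+0.0025<1/16$ of $1/2$. Thus $F_j^\pm$ is concave, and its chosen supergradients lie in $[0,1]^T$.

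For $j=0,\dots,J-1$, consider the four steps

$$(\Psi_j,F_j^+)\to(\tilde\Psi_j,F_j^+)\to(\tilde\Psi_j,F_{j+1}^-)\to(\Psi_{j+1},F_{j+1}^-)\to(\Psi_{j+1},F_{j+1}^+).\tag{11}$$

*Equilibria.* Near $v_0+u$ we have $\tilde\Psi_j=\Psi_j$, and near $v_0-u$ we have $\tilde\Psi_j=\Psi_{j+1}$. Also $\nabla X(0)=0$. Every population in (11) therefore has $p^*=p(y)$, where $y=v_0\pm u$ according to the sign of $F$. An optimal load for user 1 is (10) evaluated at $v=y$. The first and third steps of (11) change neither $p^*$ nor $W$.

*The second and fourth steps.* These change only user 1. Its two optimal loads $x,x'$ differ by less than $1/8$ in each coordinate. Because of the $\ell_1$ terms, both loads are supergradients of both functions at their respective kinks $y,y'$. Hence

$$(f'-f)(x)-(f'-f)(x')=w(y-y')\cdot(x-x')\le w\eta T/4\le\mu.$$

The oscillation of $f'-f$ is at most $2wT=\mu\lambda$. By Lemma 6, each of these steps changes $H$ by at most $7\sqrt c\,\mu$.

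### 5. Hiding the first and third steps

Choose the $T/2$ free coordinates of $v_0$ independently with density $\varphi(a)=2\cos^2(\pi a)$ on $[-\frac12,\frac12]$. Choose those of $u$ independently and uniformly from $\{\pm\eta\}$. Let $y=v_0+u$.

In the population $(\Psi_j,F_j^+)$, the total response is determined by $\Phi_{j,y}$. The broadcast prices therefore depend only on $j$, $y$ and the seed.

Run $(\tilde\Psi_j,F_j^+)$ with the same seed. All individual announcements in the two runs coincide unless a projected price $v$ of the first run lies in the support of $Y(\cdot-v_0)$. Such a point satisfies

$$|v-y|\le\sqrt T/20,\qquad u\cdot(v-y)\le-\eta^2T/2.\tag{12}$$

Suppose first that $u$ and $y$ were independent, with their given marginals. For a fixed $v$ with $|v-y|\le\sqrt T/20$, the quantity $u\cdot(v-y)$ is a sum of independent signs whose squared coefficients total at most $\eta^2T/200$. By Hoeffding's inequality, the probability that some round satisfies (12) would be at most $Re^{-25\eta^2T}$.

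We now compare the true joint law with this product law. Put $\varphi_\pm=\varphi(\cdot\mp\eta)$. For one free coordinate, the likelihood ratio has second moment

$$1+\int\frac{(\varphi_+-\varphi_-)^2}{2(\varphi_++\varphi_-)}\le1+\int\big(\sqrt{\varphi_+}-\sqrt{\varphi_-}\big)^2\le1+4\eta^2\int\big((\sqrt\varphi)'\big)^2=1+4\pi^2\eta^2.$$

Over all $T/2$ coordinates, the second moment is at most $e^{20\eta^2T}$. By Cauchy–Schwarz, the two runs differ with probability at most $\sqrt R\,e^{-2.5\eta^2T}$.

For the third step, $\Psi_{j+1}-\tilde\Psi_j=\tau(X-Y)(\cdot-v_0)$. The same argument applies with $-u$ in place of $u$ and $(\Psi_{j+1},F_{j+1}^-)$ as the first run.

By averaging, we can fix $v_0$ and $u$ so that, in each of these $2J$ steps, the runs differ with probability at most

$$\rho=2J\sqrt R\,e^{-2.5\eta^2T}.$$

The function $f_1(x)+p^*\cdot x$ is the same in both runs and has oscillation at most $\mu\lambda$. The rest of the cost of user 1 has root mean square at most $\Delta$ in each run. Since $W$ is unchanged, each such step changes $H$ by at most $(\mu\lambda+2\Delta)\sqrt\rho$.

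We have $\eta^2T\ge10^{-4}\log R/(2c_1^2)$. For small $c_1$, this gives $2J\le4\eta^{-2}\le T\le R$ and makes $\rho$ smaller than any prescribed negative power of $R$. Since $R\ge2$, we can fix $c_1$ so that

$$2J\sqrt\rho\le c_2:=\min\{1,\ 1/(32C_0)\}.$$

### 6. Summing along the chain

The end populations $(\Psi_0,F_0^+)$ and $(\Psi_J,F_J^+)$ both have equilibrium price $p(v_0+u)$. Since $X(u)=T$, their values of $D_{-1}(p^*)$ differ by $wJ\tau T=\mu\lambda^2/(8C_0)$. Applying (7) at both ends and summing the changes in $H$ gives

$$\frac{\mu\lambda^2}{8C_0}\le2(\Delta+\varepsilon)+14J\sqrt c\,\mu+c_2(\mu\lambda+2\Delta).$$

Here $J\le2\cdot10^4\lambda^2$ and $\varepsilon\le c\mu$. For small $c$, the terms on the right that do not involve $\Delta$ total at most $\mu\lambda^2/(16C_0)$. Hence

$$\Delta\ge\frac{\mu\lambda^2}{64C_0}=\frac{c_1^2}{64C_0}\,\mu\Lambda.$$

Taking $c\le c_1^2/(64C_0)$ completes the proof. ∎

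## References

[1] J. Li, M. Motoki and B. Zhang, "Socially optimal energy usage via adaptive pricing," arXiv:2310.13254.

[2] C. Maheshwari, K. Kulkarni, M. Wu and S. Sastry, "Inducing social optimality in games via adaptive incentive design," *CDC*, 2022.

[3] J. Li, J. Wei, M. Motoki, Y. Jiang and B. Zhang, "Adaptive pricing for optimal coordination in networked energy systems with nonsmooth cost functions," arXiv:2504.00641.

[4] W. Vickrey, *J. Finance*, 1961; E. Clarke, *Public Choice*, 1971; T. Groves, *Econometrica*, 1973.

[5] L. Ausubel, "An efficient dynamic auction for heterogeneous commodities," *Amer. Econ. Rev.*, 2006.

[6] D. Parkes and J. Shneidman, "Distributed implementations of Vickrey–Clarke–Groves mechanisms," *AAMAS*, 2004.

[7] T. Tanaka, F. Farokhi and C. Langbort, "Faithful implementations of distributed algorithms and control laws," arXiv:1309.4372.

[8] D. Xie, X. Wang, Y. Tang and J. Song, "Harnessing individual motivation for collective efficiency: A mechanism-driven distributed optimization method," arXiv:2605.23864.

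[9] D. Bergemann, G. van Ryzin and J. Li, "Supply chain coordination mechanism design: Consensus planning protocol meets Vickrey–Clarke–Groves mechanism," arXiv:2605.16695.

[10] M. Babaioff, R. Kleinberg and A. Slivkins, "Truthful mechanisms with implicit payment computation," *J. ACM*, 2015.

[11] C. Wilkens and B. Sivan, "Single-call mechanisms," *EC*, 2012.

[12] J. Hsu, Z. Huang, A. Roth and Z. S. Wu, "Jointly private convex programming," arXiv:1411.0998.

[13] F. Gul and E. Stacchetti, "The English auction with differentiated commodities," *J. Econ. Theory*, 2000.

[14] J. Green and J.-J. Laffont, *Econometrica*, 1977; B. Holmström, "Groves' scheme on restricted domains," *Econometrica*, 1979.

[15] A. Archer, C. Papadimitriou, K. Talwar and É. Tardos, "An approximate truthful mechanism for combinatorial auctions with single parameter agents," *SODA*, 2003.

[16] R. Bassily, A. Smith and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," *FOCS*, 2014.

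[17] F. Bach, "Duality between subgradient and conditional gradient methods," *SIAM J. Optim.*, 2015.

[18] A. Nemirovski, S. Onn and U. Rothblum, "Accuracy certificates for computational problems with convex structure," *Math. Oper. Res.*, 2010.

[19] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, 1960.

[20] A. Marsden, L. O'Carroll, A. Sidford and C. Zhang, "Isotropic noise in stochastic and quantum convex optimization," 2025.
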